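# THE ARCSINE LAW IS EXTREMAL FOR THE NONLINEAR PRINCIPAL COMPONENTS OF LOG-CONCAVE RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

> For the uniform distribution on a box with a single longest side, the first nonlinear principal component has an arcsine law. This example is shown to be extremal. Let $Y$ be a nonlinear principal component, of any order, of a random vector with log-concave density in any dimension. Its absolute moments of order $p>2$ are at least those of the centered arcsine law with the same variance, and its absolute moments of order $1\le p<2$ are at most those of that law. In particular, its kurtosis is at least $3/2$. Equality forces $Y$ to be a cosine of a uniformly distributed coordinate that is independent of the orthogonal ones, and a kurtosis close to $3/2$ forces the standardized law of $Y$ to be close to the arcsine law. The same argument gives an $L^p$ Bernstein inequality with constant one for $p\ge2$, and its reverse for $1\le p\le2$. For uniform distributions on bounded convex domains it gives the best constant in the Hezari–Sogge bound for the size of the zero set. All these inequalities also hold for Laplace eigenfunctions on closed manifolds with nonnegative Ricci curvature.

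*AMS subject classifications.* Primary 62H25; secondary 35P15, 60E15, 58J50.

*Key words and phrases.* Nonlinear principal components, arcsine law, log-concave density, Neumann eigenfunctions, Bernstein inequality, nodal set.

## 1. Introduction.

Let $\mathbf X$ be a random vector (r.v.) with density $f$ on a domain $\Omega\subseteq\mathbf R^n$. According to Salinelli (1998), its $j$th *nonlinear principal component* (NLPC) is $\varphi_j(\mathbf X)$, where $\varphi_j$ solves

$$
\begin{aligned}
&\text{maximize} && \mathbf E\,\psi(\mathbf X)^2,\\
&\text{subject to} && \mathbf E\,\psi(\mathbf X)=0,\qquad \mathbf E|\nabla\psi(\mathbf X)|^2=1,\\
&&& \mathbf E\big(\psi(\mathbf X)\varphi_s(\mathbf X)\big)=0,\qquad s<j .
\end{aligned}\tag{1}
$$

For a uniform density the $\varphi_j$ are the Neumann eigenfunctions of $\Omega$, and the variances are the reciprocals of the eigenvalues. More general densities were treated by Salinelli (2009) and by Chen, Hansen and Scheinkman (2009).

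Two observations in Salinelli (1998) concern the distribution of a NLPC $Y=\varphi(\mathbf X)$ with variance $\lambda$. His Theorem 5 expresses the moments of $Y$ through mixed moments of $Y$ and $|\nabla\varphi(\mathbf X)|$. His Section 4.1 notes that on a box with a single longest side the first NLPC has an *arcsine law*. This is the law of $\sqrt{2\lambda}\cos\Theta$, where $\Theta$ is uniform on $(0,2\pi)$. We ask what place this law has among the laws of all NLPCs. It is strongly bimodal. Can a NLPC of a uniform distribution on a convex domain be still closer to a two-point variable, for instance in the sense of kurtosis? Which other r.v.s have an arcsine component?

We recall the closest results known to us.

Payne and Stakgold (1973) proved that the mean of the first Dirichlet eigenfunction of a convex domain is at most $2/\pi$ times its maximum. Their tool is the pointwise estimate

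$$
\varphi^2+\lambda|\nabla\varphi|^2\le\max\varphi^2, \tag{2}
$$

which also holds under nonnegative Ricci curvature [Li and Yau (1980)]. Della Pietra (2026) extended their bound to planar domains with at most one hole, and compared all the moments of the first Dirichlet eigenfunction with those of a cosine. In these comparisons the cosine has the same *maximum* as the eigenfunction. They give no lower bound for the kurtosis, and in the setting of (1) the maximum may be infinite.

Estimate (2) is the analogue of the Bernstein–Szegő inequality for trigonometric polynomials. The $L^p$ form of Bernstein's inequality [Zygmund (1959), Chapter X] has been extended to manifolds with constants that are not sharp; see Imekraz and Ouhabaz (2022). For polynomials in Gaussian variables and $p\ge2$, Chen, Chewi, Lu and Zhang (2026) obtained a dimension-free constant of optimal order in $p$, by a method specific to the Gaussian measure.

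The law of an eigenfunction has mostly been compared with the normal law, as in Meckes (2009) and in the fourth moment theorem of Nualart and Peccati (2005). Ledoux (2012) and Azmoodeh, Campese and Poly (2014) extended that theorem to other diffusion operators and other limit laws, under a "chaos" assumption on the eigenfunction. Klartag (2019) proved that the law of an eigenfunction becomes unimodal when the volume is weighted by $|\nabla\varphi|^2$.

In this paper we answer both questions for all log-concave densities. Put

$$
S=\sqrt\lambda\,|\nabla\varphi(\mathbf X)|,\qquad R=\sqrt{Y^2+S^2},\qquad \gamma_p=\|\cos\Theta\|_p , \tag{3}
$$

where $\|W\|_p=(\mathbf E|W|^p)^{1/p}$. We prove that every NLPC of a r.v. with log-concave density satisfies

$$
\max\{\gamma_p\sqrt{2\lambda},\ \|S\|_p\}\ \le\ \gamma_p\|R\|_p\ \le\ \|Y\|_p,\qquad 2\le p\le\infty, \tag{4}
$$

$$
\|Y\|_p\ \le\ \gamma_p\|R\|_p\ \le\ \min\{\gamma_p\sqrt{2\lambda},\ \|S\|_p\},\qquad 1\le p\le2 . \tag{5}
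$$

All of these are equalities in the example of the box. Estimate (2) is the endpoint $p=\infty$. Taking $p=4$ and $p=1$ gives

$$
\mathbf EY^4\ge\frac32(\mathbf EY^2)^2,\qquad \mathbf E|Y|\le\frac{2\sqrt2}{\pi}(\mathbf EY^2)^{1/2}. \tag{6}
$$

To our knowledge, (6) and the comparison of $\|S\|_p$ with $\|Y\|_p$ for finite $p\ne2$ are new even for convex planar domains.

Section 2 reduces inequalities for the pair $(Y,S)$ to the monotonicity of an explicit function of two variables. In Section 3 we prove this monotonicity for a class of test functions and deduce (4) and (5). Section 4 characterizes the arcsine components and shows that the kurtosis alone controls the distance of a standardized component from the arcsine law. Section 5 deals with zero sets and with manifolds. In Section 6 we show that log-concavity cannot be dropped.

## 2. Definitions and a basic inequality.

Unless otherwise stated, $\Omega$ is open and convex, possibly unbounded, and $f=e^{-V}$ with $V\colon\Omega\to\mathbf R$ convex. No smoothness is assumed. We identify a function on $\Omega$ with its value at $\mathbf X$. We write $H^1_f$ for the space of functions that belong to $L^2_f=L^2(\Omega,f\,dx)$ together with their distributional gradient, and $\mathbf E(W;B)$ for $\mathbf E(W\mathbf 1_B)$. The variable $\Theta$ is independent of $\mathbf X$.

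Only the Euler equation of (1) will be used, so we adopt the following definition. It covers every solution of (1).

**DEFINITION 1.** A random variable $Y=\varphi(\mathbf X)$ is a NLPC of $\mathbf X$ with variance $\lambda>0$ if $\varphi\in H^1_f$, $\mathbf E|\nabla\varphi|^2=1$ and $\mathbf E(\varphi\zeta)=\lambda\,\mathbf E\langle\nabla\varphi,\nabla\zeta\rangle$ for all $\zeta\in H^1_f$.

In proofs we replace $\mathbf X$ by $\mathbf X/\sqrt\lambda$ and $\varphi$ by $u(x)=\varphi(\sqrt\lambda x)/\sqrt\lambda$, so that $\lambda=1$. We put $v=|\nabla u|$. Then $\mathbf Eu^2=\mathbf Ev^2=1$ and

$$
\mathbf E\langle\nabla u,\nabla\zeta\rangle=\mathbf E(u\zeta)\qquad\forall\zeta\in H^1_f. \tag{7}
$$

Let $P_t$ be the symmetric Markov semigroup associated with the form $\mathbf E\langle\nabla\cdot,\nabla\cdot\rangle$ on $H^1_f$. Log-concavity enters through Bakry's gradient bound

$$
|\nabla P_tw|\le P_t|\nabla w|\quad\text{a.e.},\qquad w\in H^1_f. \tag{8}
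$$

Savaré (2014) proved (8) on every $\mathrm{RCD}(0,\infty)$ space, and $\overline\Omega$ with the Euclidean distance and a log-concave probability is such a space [see Ambrosio, Gigli and Savaré (2014)]. The Sobolev space of that theory is the closure of the Lipschitz functions in $H^1_f$, which is the whole of $H^1_f$. Indeed, if $0\in\Omega$, one can cut off $w$, pass to $w(sx)$ with $s\uparrow1$ and mollify, because log-concavity gives $f(x)\le Cf(sx)$ uniformly in $s\in(0,1)$.

The following weak form of Bochner's inequality is a standard consequence.

**LEMMA 2.** *We have $v\in H^1_f$ and*

$$
\mathbf E\langle\nabla v,\nabla\zeta\rangle\le\mathbf E(v\zeta)\qquad\forall\zeta\in H^1_f,\ \zeta\ge0. \tag{9}
$$

**PROOF.** Since $P_tu=e^{-t}u$, (8) gives $e^{-t}v\le P_tv$. Hence $t^{-1}\mathbf E(\zeta(v-P_tv))\le\mathbf E(\zeta v)$ for every nonnegative $\zeta\in L^2_f$. The choice $\zeta=v$ and the spectral theorem show that $v\in H^1_f$. Letting $t\downarrow0$ gives (9). □

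We shall test (7) and (9) with functions of $|u|$ and $v$. In the example of the box, the point $(|u|,v)$ moves on a circle centered at the origin. We therefore construct the test functions circle by circle, so that nothing is lost in that example.

In the quadrant $y>0$, $z>0$ write $y=\rho\cos\theta$ and $z=\rho\sin\theta$. The subscripts $y,z$ denote Cartesian derivatives and the subscripts $\rho,\theta$ polar ones, so that $\partial_\theta=-z\partial_y+y\partial_z$. The symbol $\int_0^\theta$ denotes integration in the angle with $\rho$ fixed. Given a smooth function $F$ on $\mathbf R^2$, define

$$
a=\frac1z\int_0^\theta F,\qquad b=\frac1z\int_0^\theta z^2a_z,\qquad c=a+\frac yz\,b. \tag{10}
$$

Differentiating $za$ and $zb$ in $\theta$ gives

$$
F=ya-z^2a_y+yza_z,\qquad z^2a_z=yb-z^2b_y+yzb_z .
$$

Substitution of these identities yields

$$
c_z+b_y=\frac{2y}{z}\,b_z,\qquad yc+zb-z^2c_y+y^2b_z=F. \tag{11}
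$$

Call $F$ *admissible* if $F(0)=0$, $\nabla F(0)=0$ and its second derivatives are bounded. In that case $\rho^j\partial_\rho^j\partial_\theta^kF=O(\rho^2)$ for $j+k\le2$. In polar coordinates,

$$
a=\frac{\theta}{\rho\sin\theta}\int_0^1F(\rho,s\theta)\,ds,\qquad
\frac bz=\theta\int_0^1\Big(\frac{\sin s\theta}{\sin\theta}\Big)^2a_z(\rho,s\theta)\,ds .
$$

Thus, uniformly in the quadrant, $\rho^j\partial_\rho^j\partial_\theta^ka=O(\rho)$ for $j+k\le2$, and $\rho^j\partial_\rho^j\partial_\theta^k(b/z)=O(1)$ for $j+k\le1$. So $a$, $b$ and $c$ extend to Lipschitz functions on the closed quadrant. They vanish at the origin, and

$$
b(y,0)=0,\qquad y\,c(y,0)=F(y,0),\qquad c(0,z)=a(0,z). \tag{12}
$$

Note that $a(0,\cdot)=0$ exactly when $F$ has zero mean on every quarter circle.

**THEOREM 3.** *Let $F$ be admissible, with $b_z\ge0$ in the open quadrant. Suppose that $a(0,\cdot)=0$ or that $v$ is bounded. Then*

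$$
\mathbf EF(|u|,v)\ \ge\ \mathbf E\Big(b_z(|u|,v)\Big|\nabla v+\frac uv\nabla u\Big|^2;\,uv\ne0\Big)
+\lim_{\varepsilon\downarrow0}\frac1\varepsilon\mathbf E\big(a(0,v)v^2;\,|u|<\varepsilon\big). \tag{13}
$$

**PROOF.** Put $w=|u|$, and let $b,c$ stand for $b(w,v),c(w,v)\in H^1_f$. On $\{uv\neq0\}$, the chain rule, the equality $|\nabla w|=v$ and (11) give

$$
\begin{aligned}
\langle\nabla c,\nabla w\rangle+\langle\nabla b,\nabla v\rangle
&=c_yv^2+\frac{2w}{v}b_z\langle\nabla w,\nabla v\rangle+b_z|\nabla v|^2\\
&=wc+vb-F+b_z\Big|\nabla v+\frac uv\nabla u\Big|^2 .
\end{aligned}\tag{14}
$$

Almost everywhere on $\{uv=0\}$ we have $v=0$ and $\nabla w=\nabla v=0$. There the left side of (14) vanishes, and so does $wc+vb-F$, by (12).

Let $\chi_\varepsilon(t)=\max\{-1,\min\{1,t/\varepsilon\}\}$. Under either hypothesis $c$ is bounded on $\{|u|<\varepsilon\}$, so $\chi_\varepsilon(u)c\in H^1_f$. Insert this function in (7). By dominated convergence,

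$$
\mathbf E\langle\nabla c,\nabla w\rangle+\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\mathbf E(cv^2;|u|<\varepsilon)=\mathbf E(wc).
$$

In the limit, $c$ can be replaced by $a(0,v)$, because $|c-a(0,v)|\le Cw$ and $\mathbf E(v^2;|u|<\varepsilon)\to0$.

Finally, $b\ge0$ by (12) and the hypothesis on $b_z$. Hence (9) gives $\mathbf E\langle\nabla b,\nabla v\rangle\le\mathbf E(vb)$. Adding the last two relations and using (14), we obtain (13). □

To check the hypothesis $b_z\ge0$, we put $Q=z^2a_z/y$ and use

$$
b=\frac1{\sin\theta}\int_0^\theta Q(\rho,t)\cos t\,dt,\qquad b_\theta=(Q-b)\cot\theta,\qquad b_z=\sin\theta\,b_\rho+\frac{\cos\theta}{\rho}\,b_\theta . \tag{15}
$$

The first formula shows that $b$ is an average of $Q$ over smaller angles. It is therefore enough that $b_\rho\ge0$ and that $Q$ be nondecreasing in $\theta$. If in addition $Q$ is strictly increasing in $\theta$, then $b_z>0$.

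## 3. Comparison with the arcsine law.

**DEFINITION 4.** $\mathscr C$ is the class of even continuous functions $\Phi$ on $\mathbf R$ that are differentiable on $(0,\infty)$, with $\Phi'$ convex there and $\Phi'(0+)\le0$. $\mathscr C_0$ is the subclass of smooth even functions whose second derivative is bounded, and nondecreasing on $[0,\infty)$.

The class $\mathscr C$ is invariant under dilations of the variable. It contains $|t|^p$ for $p\ge2$, $-|t|^p$ for $1\le p\le2$, $t^2\log t^2$, and $(|t|-s)_+^2$ for $s\ge0$. Each $\Phi\in\mathscr C$ is bounded below by $-C(1+t^2)$ for some $C$. So $\mathbf E\Phi(W)\in(-\infty,+\infty]$ is defined for every square integrable $W$.

**LEMMA 5.** *Every $\Phi\in\mathscr C$ is the pointwise limit of functions $\Phi_j\in\mathscr C_0$ such that*

$$
-C(1+t^2)\le\Phi_j(t)\le\Phi(t)+(1+t^2)/j .
$$

*Consequently $\mathbf E\Phi_j(W)\to\mathbf E\Phi(W)$ for every square integrable $W$.*

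**PROOF.** With the value $0$ at the origin, $\Phi'$ is convex on $[0,\infty)$. For small $\varepsilon$, replace it on $[0,\varepsilon]$ by its chord, and on $[1/\varepsilon,\infty)$ by a supporting line at $1/\varepsilon$. The result is convex and Lipschitz, and it lies above a fixed supporting line of $\Phi'$ at $1$.

Integrate it from the value $\Phi(0)$ and extend evenly. The function $\widetilde\Phi$ so obtained is quadratic near $0$. It satisfies $\widetilde\Phi\le\Phi+O(\varepsilon)$ everywhere and $|\widetilde\Phi-\Phi|=O(\varepsilon)$ on $[-1/\varepsilon,1/\varepsilon]$.

Now average $\widetilde\Phi(st)$ over $s$, with a smooth probability density supported close enough to $1$. This gives an element of $\mathscr C_0$ within $\varepsilon t^2$ of $\widetilde\Phi$, and proves the first assertion. The second follows from the upper bound and Fatou's lemma. □

For a smooth even function $\Phi$, put $\overline\Phi(\rho)=\mathbf E\Phi(\rho\cos\Theta)$ and

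$$
F_1(y,z)=\Phi(y)-\overline\Phi(\rho),\qquad F_2(y,z)=\overline\Phi(\rho)-\Phi(z). \tag{16}
$$

Both functions have zero mean on quarter circles. Since $\overline\Phi(\rho)=\mathbf E\Phi(y\cos\Theta+z\sin\Theta)$, they are smooth, and they are admissible if $\Phi\in\mathscr C_0$. Let $a_i,b_i,Q_i$ be the functions associated with $F_i$. When needed, a superscript shows the function from which they are built. The next lemma is the main step of the paper.

**LEMMA 6.** *If $\Phi\in\mathscr C_0$, then $\partial_zb_1\ge0$ and $\partial_zb_2\ge0$ in the open quadrant. Both inequalities are strict if $\Phi'''>0$ on $(0,\infty)$.*

**PROOF.** *Step 1. If $\Psi$ is smooth and even and $\Psi'(s)/s$ is nondecreasing on $(0,\infty)$, then $b_1^\Psi\ge0$ and $b_2^\Psi\ge0$.*

Define $m$ by $a_1^\Psi(y,z)=y\,m(y,z)$. The zero mean property and the substitution $t\mapsto\pi/2-t$ give

$$
\int_0^\theta\big(\overline\Psi(\rho)-\Psi(\rho\sin t)\big)dt=\int_0^{\pi/2-\theta}\big(\Psi(\rho\cos t)-\overline\Psi(\rho)\big)dt ,
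$$

that is,

$$
a_2^\Psi(y,z)=y\,m(z,y). \tag{17}
$$

By (10), it suffices to show that $m$ is nondecreasing in each variable. We have

$$
m(y,z)=\frac2{\pi yz}\int_0^\theta\!\!\int_\theta^{\pi/2}\big(\Psi(\rho\cos t)-\Psi(\rho\cos t')\big)\,dt'\,dt=\int_0^\rho\frac{\Psi'(s)}s\,N(s;y,z)\,ds,
$$

where, by Fubini's theorem,

$$
N(s;y,z)=\frac{2s}{\pi yz}\,\arccos\frac{\max\{s,y\}}\rho\,\arcsin\frac{\min\{s,y\}}\rho .
$$

The choice $\Psi(s)=s^2/2$ shows that $\int_0^\rho N\,ds=1/4$ for all $y,z$.

Let $D$ be either $\partial_y$ or $\partial_z$. The kernel $N$ is continuous and vanishes at $s=\rho$, and $DN=O((\rho-s)^{-1/2})$ locally uniformly in $(y,z)$. So we may differentiate under the integral sign. In particular, $\int_0^\rho DN\,ds=0$.

For $s<y$,

$$
N=\frac{2s}\pi\,\frac{\arctan(z/y)}{yz}\,\arcsin\frac s\rho ,
$$

which decreases in both $y$ and $z$. For $y<s<\rho$, put $\tau=\arccos(s/\rho)$. Then

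$$
D\log N=D\log\frac{\pi/2-\theta}{yz}+\frac{D\rho}{\rho}\,\frac{\cot\tau}{\tau},
$$

which increases with $s$. Hence there is $s_0\in[y,\rho]$ such that $DN\le0$ on $(0,s_0)$ and $DN\ge0$ on $(s_0,\rho)$. It follows that

$$
Dm=\int_0^\rho\Big(\frac{\Psi'(s)}s-\frac{\Psi'(s_0)}{s_0}\Big)DN\,ds\ge0 .
$$

*Step 2. We have $\partial_\rho b_i\ge0$ for $i=1,2$.*

The map $\Phi\mapsto b_i^\Phi$ is linear. By (10), it sends the function $t\mapsto\Phi(st)/s$ to $b_i^\Phi(sy,sz)$. Differentiation at $s=1$ gives

$$
\rho\,\partial_\rho b_i^\Phi=b_i^\Psi,\qquad \Psi(t)=t\Phi'(t)-\Phi(t).
$$

Since $\Psi'(t)/t=\Phi''(t)$ is nondecreasing, Step 1 applies.

*Step 3. On each quarter circle, $a_1$ is a convex function of $y$.*

Write $a_1=A(y,\rho)$, and let primes on $A$ denote derivatives in $y$ with $\rho$ fixed. By (10),

$$
A=\frac1{\sqrt{\rho^2-y^2}}\int_y^\rho\frac{\Phi(s)-\overline\Phi(\rho)}{\sqrt{\rho^2-s^2}}\,ds
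=\frac2{\sqrt{\rho+y}}\int_0^1\frac{\Phi(s_\xi)-\overline\Phi(\rho)}{\sqrt{\rho+s_\xi}}\,d\xi, \tag{18}
$$

where $s_\xi=\rho+(y-\rho)\xi^2$. The second expression shows that $A$ is smooth up to $y=\rho$. It satisfies $A(0,\rho)=0$ and

$$
yA-(\rho^2-y^2)A'=\Phi(y)-\overline\Phi(\rho). \tag{19}
$$

This is Stein's equation for the arcsine law on $(-\rho,\rho)$ [see Döbler (2015)]. Its first and third derivatives in $y$ are

$$
A+3yA'-(\rho^2-y^2)A''=\Phi', \tag{20}
$$

$$
9A''+7yA'''-(\rho^2-y^2)A''''=\Phi'''. \tag{21}
$$

By (20), $A''=0$ at $y=0$. Suppose that $A''$ has a negative minimum over $[0,\rho]$, attained at some $y_0\in(0,\rho]$. At $y_0$ we have $A'''\le0$ and $(\rho^2-y_0^2)A''''\ge0$. The left side of (21) is then negative, whereas $\Phi'''(y_0)\ge0$. Hence $A''\ge0$ on $[0,\rho]$.

*Step 4. $Q_1$ and $Q_2$ are nondecreasing in $\theta$.*

Fix $\rho$, and regard $J=\partial_za_1=zA_\rho/\rho$ as a function of $\theta\in[0,\pi/2]$. Here $A_\rho$ is taken with $y$ fixed. The function $J$ vanishes at both endpoints. Differentiating (19) in $\rho$, we find

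$$
J_\theta=\frac{yA_\rho-z^2A'_\rho}{\rho}=2A'-\frac{\overline\Phi{}'(\rho)}\rho,\qquad J_{\theta\theta}=-2zA''\le0 .
$$

Thus $J$ is concave and nonnegative, $J/\theta$ is nonincreasing, and $J/(\pi/2-\theta)$ is nondecreasing.

The function $\omega(s)=s\cot s\cos s$ is positive and strictly decreasing on $(0,\pi/2)$. Therefore

$$
Q_1=\frac{z^2J}{y}=\rho\,\omega(\pi/2-\theta)\,\frac{J}{\pi/2-\theta}
$$

is nondecreasing in $\theta$. By (17), with $m=a_1/y$, the value of $Q_2$ at the reflected point $(z,y)$ is

$$
y^2m_y(y,z)=y\,\partial_ya_1-a_1=(yA'-A)+\rho\,\omega(\theta)\,\frac J\theta .
$$

Since $(yA'-A)'=yA''\ge0$, both terms on the right are nonincreasing in $\theta$. Reflection reverses the angle, so $Q_2$ is nondecreasing in $\theta$.

Steps 2 and 4, together with (15), give $\partial_zb_i\ge0$. If $\Phi'''>0$ on $(0,\infty)$, then $A''$ is not identically zero on $[0,\rho]$, by (21). So $J>0$ on $(0,\pi/2)$, both $Q_i$ are strictly increasing, and $\partial_zb_i>0$. □

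**THEOREM 7.** *Let $Y$ be a NLPC, with variance $\lambda$, of a r.v. with log-concave density, and let $S$ and $R$ be as in* (3). *For every $\Phi\in\mathscr C$,*

$$
\max\big\{\mathbf E\Phi(\sqrt{2\lambda}\cos\Theta),\ \mathbf E\Phi(S)\big\}\ \le\ \mathbf E\Phi(R\cos\Theta)\ \le\ \mathbf E\Phi(Y). \tag{22}
$$

*In particular,* (4), (5) *and* (6) *hold.*

**PROOF.** We may assume that $\lambda=1$ and, by Lemma 5, that $\Phi\in\mathscr C_0$. Theorem 3 and Lemma 6 give $\mathbf EF_i(|u|,v)\ge0$ for $i=1,2$, that is,

$$
\mathbf E\Phi(S)\le\mathbf E\overline\Phi(R)\le\mathbf E\Phi(Y).
$$

Since $\Phi'(t)/t$ is nondecreasing, $x\mapsto\Phi(\sqrt x)$ is convex, and so is $x\mapsto\overline\Phi(\sqrt x)$. As $\mathbf ER^2=2$, Jensen's inequality gives $\mathbf E\overline\Phi(R)\ge\overline\Phi(\sqrt2)$. This proves (22).

The choices $\Phi(t)=\pm|t|^p$ give (4) and (5) for finite $p$, and the case $p=\infty$ follows by a limit. Finally, $\gamma_4^4=3/8$ and $\gamma_1=2/\pi$, which gives (6). □

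## 4. Equality and near equality.

We first show that the box is essentially the only source of arcsine components.

**THEOREM 8.** *Let $Y$ be a NLPC, with variance $\lambda$, of a r.v. $\mathbf X$ with log-concave density. The following statements are equivalent:*

(i) *there are a unit vector $e$, a real $\alpha$ and an integer $k\ge1$ such that $\langle e,\mathbf X\rangle$ is uniform on $(\alpha,\alpha+k\pi\sqrt\lambda)$ and independent of the projection of $\mathbf X$ on $e^\perp$, and*

$$
Y=\pm\sqrt{2\lambda}\,\cos\frac{\langle e,\mathbf X\rangle-\alpha}{\sqrt\lambda};
$$

(ii) *$Y$ has the law of $\sqrt{2\lambda}\cos\Theta$;*

(iii) *$\|Y\|_p=\gamma_p\sqrt{2\lambda}$ for some $p\in[1,\infty)$, $p\ne2$;*

(iv) *$\|S\|_p=\|Y\|_p<\infty$ for some $p\in(1,\infty)$, $p\neq2$;*

(v) *$R$ is almost surely constant.*

**PROOF.** Let $\lambda=1$. Clearly (i) implies (ii) and (iv), and (ii) implies (iii). If (iii) holds, then (4) or (5) gives $\|R\|_p=\|R\|_2$, which implies (v).

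*(iv) implies (v).* Put $\Phi(t)=\operatorname{sgn}(p-2)|t|^p$. Choose $\Phi_0\in\mathscr C_0$ with $\Phi_0'''(t)=e^{-t-1/t}$ for $t>0$. Then $\Phi-\varepsilon\Phi_0\in\mathscr C$ for small $\varepsilon>0$. By (iv), the last inequality in (22) is an equality between finite numbers for $\Phi$. It must therefore be an equality for $\Phi_0$ as well.

By Theorem 3 and the strict case of Lemma 6, $u\nabla u+v\nabla v=0$ a.e. on $\{uv\ne0\}$. The same holds a.e. on the complement, where $v=0$. So $u^2+v^2$ has zero gradient and is constant.

*(v) implies (i).* The convex function $V$ is locally Lipschitz, and

$$
\Delta u=\langle\nabla V,\nabla u\rangle-u. \tag{23}
$$

Hence $u\in W^{2,q}_{\rm loc}(\Omega)$ for all finite $q$. In particular, $u\in C^1(\Omega)$ and $u^2+v^2=2$ everywhere.

On the nonempty open set $U=\{v>0\}$, put $\ell=\arcsin(u/\sqrt2)$. Then $|\nabla\ell|=1$, and (23) becomes $\operatorname{div}(f\nabla\ell)=0$. A $C^1$ solution of $|\nabla\ell|=1$ has a locally Lipschitz gradient, whose integral curves are straight segments [see Caffarelli and Crandall (2010)]. The local flow $x\mapsto x+s\nabla\ell(x)$ thus preserves $f\,dx$. For a.e. $x\in U$ and all small $|s|$, it follows that

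$$
\log\det\big(I+s\nabla^2\ell(x)\big)=V\big(x+s\nabla\ell(x)\big)-V(x).
$$

The right side is convex in $s$. The left side is strictly concave unless $\nabla^2\ell(x)=0$. So $\ell$ is locally affine, and $\Delta u=-u$ on $U$.

Outside $U$ we have $\nabla u=0$, and (23) again gives $\Delta u=-u$ a.e. Hence $u$ is analytic in $\Omega$. Consequently $u=\sqrt2\sin L$ throughout $\Omega$, for a single affine function $L(x)=\langle e,x\rangle+\beta$ with $|e|=1$.

Let $\zeta\in C_c^\infty(\mathbf R^n)$ be supported in $\{\cos L\neq0\}$. Testing (7) with $\zeta/\cos L$ gives $\int_\Omega f\,\partial_e\zeta\,dx=0$. Thus $f\mathbf 1_\Omega$ is constant in the direction $e$ inside each slab between consecutive zeros of $\cos L$. Since $\Omega$ is convex, the slabs that meet it are consecutive, and it has the same cross section in each of them. Since $f$ is continuous in $\Omega$, it is the same function of the remaining coordinates in each of them. This is (i). □

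For near equality we use the Wasserstein distance

$$
d(W,W')=\sup|\mathbf E\phi(W)-\mathbf E\phi(W')|,
$$

where the supremum runs over smooth $\phi$ with $|\phi'|\le1$. We apply Stein's method to the eigenfunction, as Meckes (2009) did for the normal law. The new point is that Theorem 7 bounds the resulting error by the kurtosis, without any chaos assumption.

**THEOREM 9.** *Let $Y$ be a NLPC of a r.v. with log-concave density, with variance $\lambda$ and kurtosis $\kappa=\mathbf EY^4/\lambda^2$. Then*

$$
d\big(Y/\sqrt\lambda,\ \sqrt2\cos\Theta\big)\le\frac4{\sqrt3}\sqrt{\kappa-\tfrac32}.
$$

**PROOF.** Let $\lambda=1$, $\kappa<\infty$ and $\rho=\sqrt2$. Given $\phi$, put $\overline\phi=\mathbf E\phi(\rho\cos\Theta)$. The second formula in (18), with $\phi$ in place of $\Phi$, defines a smooth solution of (19) for $y>-\rho$. The corresponding formula based at $-\rho$ defines one for $y<\rho$. By the choice of $\overline\phi$, the two agree on $(-\rho,\rho)$. They therefore form a smooth solution $A$ on $\mathbf R$.

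Evaluating (20) at the maximum and at the minimum of $A$ over $[-\rho,\rho]$ shows that $|A|\le1$ there. For $s>\rho$ we have $|\phi(s)-\overline\phi|\le\mathbf E(s-\rho\cos\Theta)=s$. Hence, for $y>\rho$,

$$
|A(y)|=\frac1{\sqrt{y^2-\rho^2}}\bigg|\int_\rho^y\frac{\phi(s)-\overline\phi}{\sqrt{s^2-\rho^2}}\,ds\bigg|\le1 .
$$

The case $y<-\rho$ is symmetric. By (20) again,

$$
\Big|\big(|\rho^2-y^2|^{3/2}A'\big)'\Big|=|\rho^2-y^2|^{1/2}|A-\phi'|\le2|\rho^2-y^2|^{1/2}.
$$

Integration from the nearer of the points $\pm\rho$ gives $|A'(y)|\le2/(\rho+|y|)\le\sqrt2$.

Now (19), together with (7) for $\zeta=A(u)$, gives

$$
|\mathbf E\phi(u)-\overline\phi|=\big|\mathbf E\big((u^2+v^2-2)A'(u)\big)\big|\le\sqrt{2\operatorname{Var}(R^2)} .
$$

By (4), $\kappa\ge\frac38\mathbf ER^4=\frac32+\frac38\operatorname{Var}(R^2)$, and the conclusion follows. □

So if the kurtoses of a sequence of such components tend to $3/2$, the standardized components converge in law to $\sqrt2\cos\Theta$. The dimension, the log-concave density and the order of the component may all vary along the sequence.

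## 5. Two further applications: zero sets and manifolds.

### 5.1. *The size of the zero set.*

Salinelli (1998) examined the zero sets of NLPCs on rectangles in connection with principal curves. On closed manifolds, Hezari and Sogge (2012) proved the two inequalities below with constants depending on the manifold. We follow them in deducing the second from the first by the identity of Sogge and Zelditch (2011). Theorem 3 supplies the best constants.

**THEOREM 10.** *Let $\varphi(\mathbf X)$ be a NLPC, with variance $\lambda$, of a r.v. uniformly distributed on a bounded convex domain $\Omega$. Let $Z=\{x\in\Omega\colon\varphi(x)=0\}$. Then*

$$
\int_Z|\nabla\varphi|^2\,d\mathcal H^{n-1}\le\frac{2}{\pi\lambda^{3/2}}\int_\Omega\varphi^2,\qquad
\mathcal H^{n-1}(Z)\ge\frac{\pi}{8\sqrt\lambda}\,\frac{\big(\int_\Omega|\varphi|\big)^2}{\int_\Omega\varphi^2}. \tag{24}
$$

*Both are equalities in case* (i) *of Theorem* 8.

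**PROOF.** Let $\lambda=1$. Neumann eigenfunctions of a bounded Lipschitz domain are bounded, so $v$ is bounded by (4). Take $F=y^2+z^2$ in (10). Then

$$
a=\frac{\rho\,\theta}{\sin\theta},\qquad Q=\rho\,(\theta\sin\theta\tan\theta+\sin\theta-\theta\cos\theta).
$$

The function $Q$ is nonnegative and increasing in $\theta$, and $b$ is homogeneous of degree one. Hence $b_\rho=b/\rho\ge0$, and $b_z\ge0$ by (15). Since $a(0,z)=\pi z/2$, Theorem 3 gives

$$
\lim_{\varepsilon\downarrow0}\frac1{2\varepsilon}\int_{\{|u|<\varepsilon\}}v^3\,dx\le\frac1\pi\int_\Omega(u^2+v^2)\,dx=\frac2\pi\int_\Omega u^2\,dx .
$$

By the coarea formula, applied near the points of $Z$ at which $v>0$, the left side is at least $\int_Zv^2\,d\mathcal H^{n-1}$. This proves the first inequality.

Assume that $0\in\Omega$ and let $0<s<1$. Since $u$ is analytic in $\Omega$, the sets $s\Omega\cap\{\pm u>0\}$ have finite perimeter. Green's formula on these sets gives

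$$
\int_{s\Omega}|u|\,dx\le2\int_Zv\,d\mathcal H^{n-1}+\int_{\partial(s\Omega)}|\partial_\nu u|\,d\mathcal H^{n-1},
$$

where $\nu$ is the outer normal. On a bounded convex domain, $u\in H^2(\Omega)$ and $\partial_\nu u=0$ in the sense of traces [Grisvard (1985), Theorem 3.2.1.3]. As $s\uparrow1$, we have $\nabla u(s\,\cdot)\to\nabla u$ in $H^1(\Omega)$, so the last integral tends to zero. By the Cauchy–Schwarz inequality,

$$
\Big(\int_\Omega|u|\Big)^2\le4\,\mathcal H^{n-1}(Z)\int_Zv^2\,d\mathcal H^{n-1}\le\frac8\pi\,\mathcal H^{n-1}(Z)\int_\Omega u^2 .
$$

The assertion on equality is a direct computation with the cosine. □

### 5.2. *Uniform distributions on manifolds.*

Let $\mathbf X$ be uniformly distributed on a smooth compact connected Riemannian manifold $M$. Let $\varphi$ be a real solution of $-\lambda\Delta\varphi=\varphi$, with $\lambda>0$ and $\mathbf E|\nabla\varphi|^2=1$. Define $Y$, $S$ and $R$ as before.

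**THEOREM 11.** (i) *Suppose that $M$ has nonnegative Ricci curvature and that one of the following holds:*

- *$\partial M$ is empty;*
- *$\partial M$ is convex and $\varphi$ satisfies the Neumann condition;*
- *$\partial M$ has nonnegative mean curvature and $\varphi$ satisfies the Dirichlet condition.*

*Then* (22) *holds for all $\Phi\in\mathscr C$, and so do* (4)–(6). *If $\partial M$ is empty,* (24) *also holds, with $M$ in place of $\Omega$.*

(ii) *Let $M$ be any closed manifold, and let $Y_j$ correspond to a sequence $\lambda_j\to0$. Then, for every $\Phi\in\mathscr C$,*

$$
\liminf_{j\to\infty}\mathbf E\Phi\big(Y_j/\sqrt{\lambda_j}\big)\ge\mathbf E\Phi\big(\sqrt2\cos\Theta\big).
$$

**PROOF.** Let the Ricci curvature be at least $-K$, where $K\ge0$. Rescale the metric and the function so that $\Delta u=-u$ and $\mathbf Eu^2=1$. The curvature bound becomes $-K\lambda$.

Put $v_\delta=(v^2+\delta^2)^{1/2}$. Bochner's formula and the bound $|\nabla v_\delta|\le|\nabla^2u|$ give

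$$
v_\delta\Delta v_\delta=\tfrac12\Delta v^2-|\nabla v_\delta|^2\ge-(1+K\lambda)v^2 .
$$

On the boundary, $\partial_\nu v^2=-2\,\mathrm{II}(\nabla u,\nabla u)$ in the Neumann case, and $\partial_\nu v^2=-2(\operatorname{tr}\mathrm{II})v^2$ in the Dirichlet case. Here $\mathrm{II}$ is the second fundamental form, so both expressions are nonpositive. Integrating by parts and letting $\delta\downarrow0$, we obtain (9) with its right side multiplied by $1+K\lambda$.

The proof of Theorem 3 uses (7) only with test functions that vanish where $u=0$. It therefore applies under either boundary condition, and it gives (13) with the term $K\lambda\,\mathbf E(vb)$ added to the left side.

If $K=0$, the proof of Theorem 7 is unchanged. If moreover $M$ is closed, so is the proof of the first inequality in (24). The second then follows from the identity $\int_M|u|=2\int_Zv\,d\mathcal H^{n-1}$ of Sogge and Zelditch (2011). This proves (i).

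For (ii), first let $\Phi\in\mathscr C_0$. By (12) and Lipschitz continuity, $b_1(y,z)\le C_\Phi z$. Hence

$$
\mathbf E\Phi(u)\ge\overline\Phi(\sqrt2)-C_\Phi K\lambda ,
$$

which gives the assertion for such $\Phi$. The general case follows from the upper bound and the convergence in Lemma 5. □

## 6. Discussion: scope of the results and open problems.

Some assumption on the shape of the density is necessary, even among the positive bounded densities of Salinelli (1998). On $(-2,2)$, let $f$ be proportional to $\varepsilon$ for $|x|<1$ and to $1$ elsewhere. A test function that is constant on each outer interval shows that the first variance tends to infinity as $\varepsilon\downarrow0$. The standardized first transformation is odd and monotone, and its oscillation on $(1,2)$ tends to zero. It therefore stays bounded and converges in law to a random sign, so its kurtosis tends to $1$. Thus a NLPC with kurtosis below $3/2$ can occur, and by (6) it certifies that the density is not log-concave.

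We have not proved the comparison for $0<p<1$. More generally, we do not know whether $Y^2$ dominates $2\lambda\cos^2\Theta$ in the convex order. Our construction stops at $p=1$ for a simple reason. If $F$ is homogeneous of degree $p$, then $b(0,z)$ is a multiple of $z^{p-1}$, and for $p<1$ it cannot be both positive and nondecreasing.

Inequalities (4) and (5) give $\|Y\|_p/\gamma_p\le\|Y\|_q/\gamma_q$ whenever $1\le p\le2\le q$. It is natural to ask whether $p\mapsto\|Y\|_p/\gamma_p$ is nondecreasing on all of $[1,\infty]$. We also leave open whether the square root in Theorem 9 can be replaced by a higher power.
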